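# Finite Gain Stabilization of Networked Control Systems with Unnumbered Packets and No Known Delay Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known discrete-time linear plant sends its output over a network that delays and reorders packets but does not duplicate them. The packets carry neither numbers nor time stamps. If the receiver keeps all arriving packets, every stabilizable and detectable plant admits one nonlinear controller that yields finite gain $\ell_2$ stability for every bounded sequence of packet delays. The controller does not know the bound. Under an additional non-aliasing condition, which is necessary, the same holds for a receiver that counts simultaneous arrivals and keeps only one of them. The cost of the missing numbers is determined for non-aliasing plants with spectral radius $\rho>1$ and a receiver that keeps all packets. If at most $b$ packets are under way and no delay exceeds $2b$, the optimal gain is $\rho^{b+o(b)}$ with numbers and $\rho^{2b+o(b)}$ without. The proposed controller attains the latter rate without knowing $b$.

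## I. Introduction

How much delay variation can a networked control system (NCS) tolerate? This question is usually answered for linear controllers by small gain or Lyapunov arguments, see, e.g., [3]–[5]. Steinberger and Horn [1], [2] showed that the answer depends on the way packets are selected at the receiver. In [1], they center the delay uncertainty by an acausal shift. For an unstable plant with a filtered Smith predictor, they certify a delay variation of six samples with packet numbering and of three without. It remains open whether such limits are caused by the network or by the controller, and what packet numbers are worth when the controller is unrestricted.

Several results address limits of this kind. In continuous time, the delay margin achievable by linear time-invariant control is finite if the plant has a nonzero pole in the closed right half plane [6]. Periodic controllers can cope with an unknown constant delay below any given bound [7], and large unknown delays are treated in [8] for nilpotent system matrices. The closest work is [9], where full state samples carry time stamps with an unknown time-varying offset of known size. There, no causal controller stabilizes a scalar plant beyond a critical offset, whereas two distinct poles can remove the limitation. None of these works provides one controller for all bounded, arbitrarily varying delays with reordering.

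The construction below adapts four known ideas: watermarking of the plant input [10], recovery of a vector from generic unlabeled measurements [11], selection of the model that explains the data with the smallest disturbance [12], and counting of packets in transit [13]. Observability under missing samples is studied in [14]. The contributions are:

(a) Necessary and sufficient conditions are given for the existence of one controller that achieves a finite $\ell_2$ gain for all bounded delays without packet numbers. The receiver has to keep, or at least count, the arriving packets.

(b) For exponentially unstable non-aliasing plants, the omission of numbers is shown to double the exponent of the optimal gain. This holds if all packets are kept, at most $b$ are under way, and the delays are at most $2b$.

(c) If only a delay bound $N$ is imposed on the network, the optimal gain for these plants is at most $\rho^{2N+o(N)}$ when all packets are kept. This rate is exact for single-output plants with a non-real dominant pole. The unnumbered protocol of [1], which discards packets, forces a gain of order at least $\rho^{4N}$.

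*Notation:* $\mathbb N$ includes zero, and time intervals consist of integers. The Euclidean norm and its induced norm are written as $|\cdot|$, and $\|a\|_2$ is the $\ell_2$ norm of a sequence $(a_k)$. The fading maximum
$$\langle a\rangle_k=\max_{0\le j\le k}\frac{|a_j|}{1+k-j}$$
is set to zero for $k<0$. It satisfies
$$\langle a\rangle_j\le(1+k-j)\langle a\rangle_k\quad(j\le k),\qquad \sum_{k\le t}\langle a\rangle_k^2\le2\sum_{k\le t}|a_k|^2. \tag{1}$$
The letters $c$ and $\kappa$ denote positive constants that depend only on the plant and may change from line to line.

## II. Problem Statement

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=0, \tag{2}$$
with $x_k\in\mathbb R^n$ and disturbance $d_k=(w_k,v_k)$. Constant plant delays are included in the state. The spectral radius of $A$ is $\rho\ge1$, since otherwise no feedback is needed. The controller acts directly on $u_k$.

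**Assumption 1 (Network).** Packet $j\in\mathbb N$ carries $y_j$ and arrives once, at time $j+\tau_j$. Here $\tau_j\in\mathbb N\cup\{\infty\}$, and $\tau_j=\infty$ means that the packet never arrives.

The *backlog* $b_k$ is the number of packets $j\le k$ with $j+\tau_j>k$. It equals $k+1$ minus the number of arrivals up to time $k$, so the receiver obtains it by counting. Without reordering, counting would identify every packet. With reordering it does not.

Let $\mathcal N(b,N)$ be the set of delay sequences with $b_k\le b$ and $\tau_j\le N$ for all $k$ and $j$. Delays of at most $N$ imply $b_k\le N$. Hence, the network of [1] with delays in $[0,N]$ is $\mathcal N(N,N)$. Three protocols are compared.

*Protocol $\mathcal P_{\rm num}$:* All arriving packets are handed to the controller together with their numbers $j$. This gives at least as much information as $\mathcal P_1$ in [1].

*Protocol $\mathcal P_4$:* The values arriving at each instant are handed over as an unordered list without numbers.

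*Protocol $\mathcal P_3^c$:* Whenever packets arrive, an arbitrary one of them is handed over without its number, as for $\mathcal P_3$ in [1]. In addition, the receiver reports how many packets have arrived.

The last two protocols add nothing to the transmitted packets. A *controller* is any deterministic rule that determines $u_k$ from the observations up to time $k$.

**Definition 1 (Gain).** A controller has gain $\gamma$ and bias $\beta$ on $\mathcal N(b,N)$ if
$$\|(x,u)\|_2\le\gamma\|d\|_2+\beta$$
for all $d\in\ell_2$, all delays in $\mathcal N(b,N)$ and all packet selections. The infimum of $\gamma$ over all controllers and finite biases is denoted by $\gamma_{\rm num}(b,N)$, $\gamma_4(b,N)$ or $\gamma_3(b,N)$, according to the protocol. The controllers in this infimum may depend on $b$ and $N$.

**Definition 2 (Non-aliasing).** The plant is non-aliasing if $(A^\sigma,C)$ is detectable for every integer $\sigma\ge1$.

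By the Hautus test, a detectable plant is non-aliasing if no ratio of two distinct eigenvalues of modulus at least one is a root of unity.

Two problems are addressed: (i) decide when one controller has a finite gain for every delay bound; (ii) determine how the optimal gain grows with and without packet numbers.

## III. Stabilizability Criterion

The controller superimposes a probing signal on a certainty equivalence feedback. The probing signal stamps the packets through the plant. The state estimate is based on the following notion.

**Definition 3 (Explanation).** An explanation at time $t$ consists of delays, packet selections and disturbances $d'_0,\dots,d'_t$ that, together with the applied inputs, reproduce all observations up to time $t$. Its cost is $\langle d'\rangle_t$.

The actual run is an explanation, and all explanations have the same backlog up to time $t$. Only finitely many arrival patterns matter, so an explanation of minimal cost exists. Let $\hat x_t$ be its state at time $t$, with ties broken by a fixed rule.

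Suppose that the plant is stabilizable and detectable, and choose $F$ such that $A_F=A+BF$ is Schur. Since $\rho\ge1$, some mode is both controllable and observable. Thus $C$ does not vanish on the controllable subspace, and there are vectors $f,g$ and a smallest integer $r\ge1$ with $f^\top CA_F^{r-1}Bg\ne0$. The control law is
$$u_k=F(z_k+\xi_k)+g\theta_k,\qquad z_{k+1}=A_Fz_k+Bg\theta_k,\qquad z_0=0. \tag{3}$$

*Updates.* Put $\bar b_k=\max_{j\le k}b_j$. Time is divided into blocks $[t_i,t_{i+1})$ with $t_0=0$ and $t_{i+1}=t_i+T(\bar b_{t_i})$, where $T$ is nondecreasing. Set
$$\xi_{t_i}=\hat x_{t_i}-z_{t_i},\qquad \xi_{k+1}=A_F\xi_k\ \text{ inside a block}. \tag{4}$$
With $m=4n+1$ and $K_0=n(27m+2)$, the choice for $\mathcal P_4$ is
$$T(b)=2K_0\big\lceil(b+1)^{3/4}\big\rceil. \tag{5}$$
The choice for $\mathcal P_3^c$ is made in Appendix A-C.

*Stamps.* The stamp of packet $j$ is $\zeta_j=f^\top Cz_j$. Note that $\zeta_{k+r}$ depends only on $\theta_0,\dots,\theta_k$, with a fixed nonzero coefficient of $\theta_k$.

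A *test* is a tuple $(j_1,\dots,j_m,j'_1,\dots,j'_m)$ of distinct instants. Its span $\ell$ is the number of instants in the smallest interval containing it. With $j_*=\min_i j_i$ and $j'_*=\min_i j'_i$, consider the $4n$ scalar equations
$$\sum_{i=1}^m\alpha_if^\top CM^{j_i-j_*}=0,\qquad \sum_{i=1}^m\alpha_if^\top CM^{j'_i-j'_*}=0,\qquad M\in\{A,A_F\}. \tag{6}$$
Since $m>4n$, they have a solution with $\max_i|\alpha_i|=1$. One such solution is fixed for each test. Define
$$S=\sum_{i=1}^m\alpha_i(\zeta_{j_i}-\zeta_{j'_i}),$$
and let $S_j$ be the sum of those of its $2m$ terms whose time index is at most $j$.

Let $Y_k$ be the largest norm of a value handed over at time $k$, or zero if there is none. With $u_{-1}=0$ and a small constant $\varepsilon>0$, the probing amplitude is
$$\Theta_k=\varepsilon\max_{0\le j\le k}\frac{Y_j+|u_{j-1}|}{1+k-j}, \tag{7}$$
and $\Theta_k=0$ for $k<0$. Choose $\theta_k\in[-\Theta_k,\Theta_k]$ such that
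$$|S_{k+r}|\ge\eta\,\ell^{-2m-2}|a|\,\Theta_k \tag{8}$$
for every test containing $k+r$, where $a$ is the coefficient of $\zeta_{k+r}$ in $S$.

Such a choice exists for a small constant $\eta>0$. Indeed, at most $(2\ell)^{2m}$ tests of span $\ell$ contain $k+r$, and each excludes an open interval of length at most $c\eta\ell^{-2m-2}\Theta_k$. The total excluded length is therefore at most $\Theta_k$. For $\Theta_k=0$, condition (8) is trivial.

No bound on the delays or the disturbances enters (3)–(8).

**Theorem 1 (One controller for all delays).** Consider plant (2) under Assumption 1.

(a) For protocol $\mathcal P_4$, one controller with a finite gain on $\mathcal N(N,N)$ for every $N$ exists if and only if the plant is stabilizable and detectable. In this case, controller (3)–(8) has zero bias and gain at most $e^{c(b+1)}$ on $\mathcal N(b,\infty)$ for every $b$.

(b) If the plant is stabilizable and non-aliasing, the same controller has zero bias and gain at most
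$$\rho^{2b}e^{o(b)},\qquad b\to\infty,$$
on $\mathcal N(b,Kb)$ for every fixed integer $K\ge1$.

(c) For protocol $\mathcal P_3^c$, one controller with a finite gain on $\mathcal N(N,N)$ for every $N$ exists if and only if the plant is stabilizable and non-aliasing. It can be chosen with zero bias and a finite gain on every $\mathcal N(b,\infty)$.

*Proof:* See Appendix A. ∎

The factor two in (b) has a simple origin. A disturbance can remain invisible for $b$ steps. Only then can the controller issue stamps of a suitable size, and these need another $b$ steps to return. The next theorem shows that no controller avoids this loss.

**Theorem 2 (Value of packet numbers).** Let Assumption 1 hold, and let plant (2) be stabilizable and non-aliasing with $\rho>1$.

(a) As $b\to\infty$,
$$\gamma_{\rm num}(b,2b)=\rho^{b+o(b)},\qquad \gamma_4(b,2b)=\rho^{2b+o(b)}.$$

(b) As $N\to\infty$,
$$\gamma_{\rm num}(N,N)=\rho^{N+o(N)},\qquad \gamma_4(N,N)\le\rho^{2N+o(N)}.$$
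For a single output and $N\ge3$, one has $\gamma_4(N,N)\ge c\rho^{3N/2}$. If, in addition, $A$ has a non-real eigenvalue of modulus $\rho$, then $\gamma_4(N,N)\ge c\rho^{2N}$.

(c) For $N\ge3$, one has $c\rho^{4N}\le\gamma_3(N,N)<\infty$.

*Proof:* See Appendix B. ∎

**Remark 1.** The class $\mathcal N(b,2b)$ is related to the splitting in [1]. Delays may deviate from the nominal value $b$ by up to $b$ samples in either direction, while the backlog does not exceed that of the nominal delay.

**Remark 2.** A lost packet stays in the backlog forever. Parts (a) and (c) of Theorem 1 therefore cover finitely many losses, and also a sensor that starts later than the controller. Persistent losses and drifting sampling rates are not covered.

**Remark 3.** The controller stores the whole history, searches over arrival patterns, and meets infinitely many constraints in (8). It establishes what is achievable and is not proposed as a real-time algorithm.

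## IV. Example

The plant studied in [1], [2] is
$$P(z)=\frac{0.0051271}{z-1.051}\,z^{-5}.$$
A minimal realization has exactly one unstable eigenvalue, so it is non-aliasing with $\rho=1.051$. Table I compares the delay ranges for which stability is established. The entry for numbered packets in the last row holds because the numbers may be ignored.

**Table I.** Admissible delay bound $N$ for the example.

| Approach | With numbers | Without numbers |
|---|---|---|
| Smith predictor, causal small gain [2] | 4 | 2 |
| Smith predictor, acausal small gain [1] | 6 | 3 |
| Theorem 1, one nonlinear controller | every $N$ | every $N$ ($\mathcal P_3^c$ or $\mathcal P_4$) |

The value three is exact for the Smith predictor loop according to [1]. Theorem 1 shows that it is not a limit of the plant or the network.

Long delays remain expensive, however. By Theorem 2, the optimal gain grows like $1.051^N$ with numbers. For $\mathcal P_4$ it lies between $1.051^{3N/2}$ and $1.051^{2N}$, and for $\mathcal P_3^c$ it is at least $1.051^{4N}$, in each case up to subexponential factors. Keeping simultaneous arrivals thus reduces the exponent by at least one half without any packet overhead.

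## V. Conclusion

A known stabilizable and detectable linear plant can be stabilized over a reordering network without packet numbers and without knowledge of the delay bound, provided that the receiver keeps all packets. For non-aliasing plants, it suffices to count the arrivals and keep one of them. For exponentially unstable non-aliasing plants on $\mathcal N(b,2b)$, the missing numbers square the optimal gain up to subexponential factors when all packets are kept, and one controller attains this rate.

Two exponents on $\mathcal N(N,N)$ are not determined here. For $\mathcal P_4$ and a single-output plant whose dominant poles are real, the exponent is only located in $[3/2,2]$. For $\mathcal P_3^c$, only the lower bound four is obtained.

## Appendix A: Proof of Theorem 1

The plant is stabilizable and detectable in Subsections A–D.

### A. Auxiliary Estimates

If $e_{k+1}=Ae_k+a_k$ for $s\le k<t$, variation of constants gives
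$$|e_t|\le c(1+t-s)^\kappa\rho^{t-s}\big(|e_s|+\langle a\rangle_{t-1}\big). \tag{9}$$

**Lemma 1.** Every term $a\zeta_j$ of a test of span $\ell$ satisfies $|a|\Theta_{j-r}\le c\ell^\kappa|S|$.

*Proof:* Since $A_F$ is Schur, (1) gives $|\zeta_j|\le c\Theta_{j-r}$. By (8),
$$|a|\Theta_{j-r}\le c\ell^{2m+2}|S_j|,$$
which holds trivially for $j<r$. Consequently,
$$|S_{j-1}|\le|S_j|+|a\zeta_j|\le c\ell^{2m+2}|S_j|.$$
The partial sums change at most $2m$ times, so each is bounded by $c\ell^\kappa|S|$. ∎

Call a set of instants *$L$-informative* if it contains a progression $j_0,j_0+\sigma,\dots,j_0+(n-1)\sigma$ such that $1\le\sigma\le L$ and $(A^\sigma,C)$ is detectable. Constants $c_L$ may also depend on $L$.

**Lemma 2.** Let $e_{k+1}=Ae_k+a_k$, $e_0=0$ and $t\ge h\ge1$. If $|Ce_j|\le\Delta$ on an $L$-informative subset of $(t-h,t]$, then
$$|e_t|\le c_Lh^\kappa\rho^h\big(\Delta+\langle a\rangle_{t-1}\big).$$

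*Proof:* Split the state space into the spectral subspaces of $A$ for $|\lambda|<1$ and $|\lambda|\ge1$. The component of $e_{j_0}$ in the first subspace is at most $ch\langle a\rangle_{t-1}$. Moreover,
$$|CA^{\sigma i}e_{j_0}|\le\Delta+c_Lh\langle a\rangle_{t-1},\qquad 0\le i<n.$$
By detectability, $e\mapsto(CA^{\sigma i}e)_{i<n}$ is injective on the second subspace. Hence $|e_{j_0}|\le c_L(\Delta+h\langle a\rangle_{t-1})$, and (9) applies. ∎

Szemerédi's theorem [15] states that for every $\delta>0$ there is an $L$ such that any subset of $L$ consecutive integers with at least $\delta L/2$ elements contains an $n$-term arithmetic progression. An interval of length $h\ge L$ is covered by at most $2h/L$ intervals of length $L$. This yields the next lemma.

**Lemma 3.** For a non-aliasing plant and every $\delta>0$, there is an $L$ with the following property. If $h\ge L$, every subset of $h$ consecutive instants with at least $\delta h$ elements is $L$-informative.

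### B. Distance Between Two Explanations

Let $E(b)\in[0,\infty]$ be the smallest constant such that
$$|x_t-x'_t|\le E(b)\,\nu$$
holds in every closed-loop run, at every time with $\bar b_t\le b$, for any two explanations of cost at most $\nu$, where $\nu>0$. Put $E(-1)=0$. Define $E(b,N)$ in the same way, with the delays of the *first* explanation restricted to at most $N$. The second explanation is never restricted.

Fix two such explanations and integers $h\ge1$ and $0\le b_0\le b$.

In a window of $h$ instants, call a packet *fresh* if it is both sent and handed over within that window. In every explanation, each such window in $[0,t]$ contains at least $n_f$ fresh packets, where
$$n_f=h-b\ \text{ for }\mathcal P_4,\qquad n_f=\lfloor h/(b+1)\rfloor-b\ \text{ for }\mathcal P_3^c.$$
The second count holds because any $b+1$ consecutive instants contain an arrival, and at most $b$ arriving packets were sent before the window.

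Set $(R,n_o)=(h,b)$ when estimating $E(b)$, and $(R,n_o)=(h+N,b_0)$ when estimating $E(b,N)$. Put
$$\mu=3m\big(R/T(b_0)+2\big)^2.$$

**Lemma 4.** Suppose that every subset of $h$ consecutive instants with at least $n_f-n_o-\mu$ elements is $L$-informative. Then
$$|x_t-x'_t|\le c_LR^\kappa\Big(\rho^{2h+T(b)}+\rho^hE(b_0-1)\Big)\nu. \tag{10}$$

*Proof:* Both explanations have the same inputs, so $x-x'$ is driven by $w-w'$ alone.

*Step 1: Initial cases.* If $t\le2h+r$, apply (9) from time zero. Suppose next that $\bar b_{t-h}<b_0$. The restrictions of both explanations to time $t-h$ have cost at most $(1+h)\nu$. Their states at that time differ by at most $(1+h)E(b_0-1)\nu$, and (9) again gives (10).

It remains to treat $t>2h+r$ when the first instant $k_0$ at which the backlog is at least $b_0$ satisfies $k_0\le t-h$. Blocks starting in $[k_0,t]$ have length at least $T(b_0)$. All blocks starting by time $t$ have length at most $T(b)$.

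*Step 2: Pairing.* Each packet handed over has an index $j$ in the first explanation and an index $j'$ in the second, with $y_j=y'_{j'}$. Equal values arriving together are paired arbitrarily. Consider the pairs for which $j'$ is fresh in $I=(t-h,t]$. There are at least $n_f$ of them.

For $E(b)$, discard the pairs with $j\le t-h$. These packets are under way at time $t-h$, so there are at most $b$ of them. For $E(b,N)$, discard instead the pairs with $j<k_0$. These packets are under way at time $k_0-1$, so there are at most $b_0$ of them.

At least $n_f-n_o$ pairs remain, and both indices of each lie in $(t-R,t]\cap[k_0,t]$. This interval meets at most $R/T(b_0)+2$ blocks. Call a remaining pair a *mismatch* if $j\ne j'$.

*Step 3: Fewer than $\mu$ mismatches.* In this case, $y_j=y'_j$ on an $L$-informative subset of $I$. There, $|C(x_j-x'_j)|\le2h\nu$. Lemma 2 applied to $x-x'$ gives (10).

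*Step 4: At least $\mu$ mismatches.* By the pigeonhole principle, $3m$ mismatches have their first indices in one block and their second indices in one block. A mismatch shares an instant with at most two others. Thus $m$ of them, say $(j_i,j'_i)$, are disjoint and form a test of span at most $R$.

Put $e_k=x_k-z_k-\xi_k$. By (3) and (4), $e_{k+1}=Ae_k+w_k$ inside a block. Therefore,
$$f^\top y_{j_i}=\zeta_{j_i}+f^\top CA_F^{j_i-j_*}\xi_{j_*}+f^\top CA^{j_i-j_*}e_{j_*}$$
up to an error of at most $cR^\kappa\rho^{T(b)}\nu$. The analogous relation holds for $y'_{j'_i}$. Multiply both relations by $\alpha_i$, sum over $i$ and subtract. Equations (6) remove the free responses, and $y_{j_i}=y'_{j'_i}$. Hence,
$$|S|\le cR^\kappa\rho^{T(b)}\nu.$$

Choose $i$ with $|\alpha_i|=1$ and put $s=t-h-r$. Since $j'_i\in I$, Lemma 1 and (1) imply
$$\Theta_s\le(1+h)\Theta_{j'_i-r}\le cR^\kappa\rho^{T(b)}\nu.$$
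By (7), a bound of the same form holds for $\langle u\rangle_{s-1}$ and for all values handed over in $(s-h,s]$. In each explanation, the fresh packets of this window form an $L$-informative set. Apply Lemma 2 to $x$ and $x'$ separately, with inputs $Bu+w$ and $Bu+w'$. This gives
$$|x_s|+|x'_s|\le c_LR^\kappa\rho^{h+T(b)}\nu.$$
Propagating $x-x'$ over the remaining $h+r$ steps by (9) proves (10). ∎

### C. Choice of the Window

*1) Protocol $\mathcal P_4$, detectable plant.* Take $b_0=\lfloor b/2\rfloor$ and $h=K_0(b+1)$. By (5), $h/T(b_0)\le(b+1)^{1/4}$, so $\mu\le27m(b+1)$. A set as in Lemma 4 omits at most $2b+\mu<h/n$ instants. It therefore contains $n$ consecutive ones, and Lemma 4 applies with $L=1$. Thus,
$$1+E(b)\le e^{c(b+1)}\big(1+E(b_0-1)\big).$$
Since $b_0\le(b+1)/2$, induction gives, after doubling $c$,
$$1+E(b)\le e^{c(b+1)}. \tag{11}$$

*2) Protocol $\mathcal P_4$, non-aliasing plant, $N=Kb$.* Fix $\delta\in(0,1)$, and take $b_0=\lceil\delta b\rceil$ and $h=\lceil(1+3\delta)b\rceil$. Then $R=O(b)$ and $\mu=O(\sqrt b)$. For large $b$,
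$$n_f-n_o-\mu\ge\delta b\ge\delta h/5.$$
By Lemma 3, Lemma 4 applies with an $L$ independent of $b$. Insert (11) for $E(b_0-1)$ and use $T(b)=o(b)$. The result is $E(b,Kb)\le\rho^{2b}e^{c\delta b}$ for all large $b$, with $c$ independent of $\delta$. Since $\delta$ is arbitrary,
$$E(b,Kb)\le\rho^{2b}e^{o(b)}. \tag{12}$$

*3) Protocol $\mathcal P_3^c$, non-aliasing plant.* Let $L(b)$ be given by Lemma 3 for $\delta=1/(2b+2)$. Choose $T$ nondecreasing and so large that $h=T(b)$ satisfies
$$h\ge L(b),\qquad \lfloor h/(b+1)\rfloor-2b-27m\ge h/(2b+2).$$
With $b_0=b$, one has $\mu=27m$, and Lemma 4 applies. Induction on $b$ shows that $E(b)<\infty$ for every $b$.

### D. Closed Loop

Let $E$ denote $E(b)$ or $E(b,N)$, according to the class of delays. Compare the actual run with the explanation of minimal cost. At the start of a block,
$$|e_{t_i}|=|x_{t_i}-\hat x_{t_i}|\le E\langle d\rangle_{t_i}.$$
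Together with (9) inside the blocks and (1), this yields
$$\|e\|_2\le cT(b)^\kappa\rho^{T(b)}(1+E)\|d\|_2. \tag{13}$$
The loop can be written as
$$u_k=F(x_k-e_k)+g\theta_k,\qquad x_{k+1}=A_Fx_k-BFe_k+Bg\theta_k+w_k.$$
For norms truncated at any finite time, it follows that
$$\|(x,u)\|_2\le c_1\big(\|\theta\|_2+\|e\|_2+\|d\|_2\big).$$
Each packet is handed over at most once, so $\|Y\|_2\le\|y\|_2$. By (1) and (7),
$$\|\theta\|_2\le c_2\varepsilon\big(\|(x,u)\|_2+\|d\|_2\big).$$
The constants $c_1,c_2$ depend only on $A,B,C,F,g$. Choose $\varepsilon=1/(2c_1c_2)$, absorb the term containing $(x,u)$, and let the truncation time tend to infinity. By (13), the bias is zero and the gain is at most
$$cT(b)^\kappa\rho^{T(b)}(1+E).$$
The three estimates of Subsection C now give all sufficiency statements and gain bounds.

### E. Necessity

If the plant is not stabilizable, $w_0$ can excite a non-decaying mode that no input affects.

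If $(A^\sigma,C)$ is not detectable, there is a vector $\omega$ such that $CA^{\sigma i}\omega=0$ for all $i$ and $(A^j\omega)\notin\ell_2$. Deliver packet $0$ immediately. For each $i\ge0$, deliver packets $\sigma i+1,\dots,\sigma i+\sigma$ together at time $\sigma i+\sigma$, and select the first of them. The undisturbed run and the run with the single disturbance $w_0=\omega$ then give the same observations under $\mathcal P_3^c$. Their states cannot both lie in $\ell_2$. For $\sigma=1$, the argument also applies to $\mathcal P_4$. ∎

## Appendix B: Proof of Theorem 2

The upper bounds on $\gamma_4$ and the finiteness of $\gamma_3$ follow from Theorem 1.

For the lower bounds, consider any controller with finite gain $\gamma$ and bias $\beta$. Multiplying its received values by a large factor and dividing its output by the same factor preserves $\gamma$ and reduces $\beta$. Hence, assume $\beta\le1$ and $|C|\beta<1/2$. Also $\gamma\ge1$, because $w_0$ enters $x_1$ before the controller can react. Any two admissible runs therefore satisfy
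$$|x_t-x'_t|\le4\gamma\max\{1,\|d\|_2,\|d'\|_2\}. \tag{14}$$
If their observations agree up to time $t-1$, the inputs cancel on the left-hand side.

Let $\chi_j$ be the part of $y_j$ caused by the inputs. If the observations before time $j$ agree with those of an admissible undisturbed run, then $(\chi_0,\dots,\chi_j)$ has norm at most $|C|\beta<1/2$. It can be cancelled by measurement noise of that norm.

Let $\lambda$ be an eigenvalue of modulus $\rho$, and let $V$ be a corresponding real invariant line or plane. For $\omega\in V$, both $|A^j\omega|$ and $|A^j(A-I)\omega|$ are at least $c\rho^j|\omega|$.

For a unit vector $\omega\in V$, put $\psi_j=CA^j\omega$. *Run 1* has the single process disturbance $w_0=\omega$, and *run 2* has the single process disturbance $w_1=\omega$. As long as $\chi$ is cancelled, their outputs are
$$(0,\psi_0,\psi_1,\psi_2,\dots)\qquad\text{and}\qquad(0,0,\psi_0,\psi_1,\dots). \tag{15}$$
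If their observations agree up to time $t-1$, and the cancelling noise has norm below $1/2$, then (14) gives $\gamma\ge c\rho^t$.

### A. Protocol $\mathcal P_{\rm num}$

Under the constant delay $b$, the disturbance $w_0=\omega$ is invisible up to time $b$. Comparison with the undisturbed run gives $\gamma\ge c\rho^b$.

For the upper bound, use $u_t=F\hat x_t$, where explanations now also reproduce the packet numbers. Fix $\delta\in(0,1)$ and take $h=\lceil(1+\delta)b\rceil$. At least $\delta b$ packets are fresh in $(t-h,t]$, and any two explanations agree on their indices and values. For large $b$, Lemmas 2 and 3 give
$$|x_t-\hat x_t|\le c_Lh^\kappa\rho^h\langle d\rangle_t,$$
with $L$ independent of $b$. For $t<h$, the same bound follows from (9). Since $A_F$ is Schur and $\delta$ is arbitrary, the gain on $\mathcal N(b,\infty)$ is at most $\rho^{b+o(b)}$. This proves both statements on $\gamma_{\rm num}$.

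### B. Protocol $\mathcal P_4$ on $\mathcal N(b,2b)$

Let $b\ge2$. In run 1, all delays equal $b$. In run 2, take $\tau_1=2b-1$, $\tau_j=b-1$ for $2\le j\le b$, and $\tau_j=b$ otherwise.

In both runs, nothing arrives before time $b$, and exactly one packet arrives at each instant from then on. Hence, both are admissible, and $\chi$ can be cancelled up to time $b$. By (15), both deliver $0,\psi_0,\dots,\psi_{b-2}$ at times $b,\dots,2b-1$. Thus $\gamma\ge c\rho^{2b}$.

### C. Protocol $\mathcal P_4$ on $\mathcal N(N,N)$ with a Single Output

*1) Non-real $\lambda$.* Since $V$ is a plane, $\omega$ can be chosen with $\psi_{N-1}=0$. In run 1, take $\tau_N=0$. In run 2, take $\tau_j=N-1$ for $1\le j\le N$. All other delays equal $N$, and $\chi$ is cancelled up to time $N$.

Both runs deliver nothing before time $N$, two zeros at time $N$, and $\psi_{j-1}$ at time $N+j$ for $1\le j<N$. Thus $\gamma\ge c\rho^{2N}$.

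*2) Real $\lambda$.* By detectability, the eigenvector $\omega$ can be rescaled so that $C\omega=1$. Consider a reference run with constant delay $N$ and the single disturbance $w_0=\lambda\omega$. Its output is $y_j=\lambda^j+\chi_j$ for $j\ge1$.

Let $J\ge1$ be the first instant with $|\chi_J|\ge\rho^J/2$. It exists because $y\in\ell_2$, and $J>N$ because $|\chi_j|<1/2$ for $j\le N$. Since $|y_{J-1}|\ge\rho^{J-1}/2$,
$$\gamma\ge c\rho^J. \tag{16}$$
This suffices if $J\ge2N$. Otherwise, put $s=J-N\in[1,N-1]$ and $a=-\chi_J\lambda^{-J}$, so that $|a|\ge1/2$.

Two new runs are built that agree with the reference run before time $s$. By changing $w_{s-1}$, the disturbance-driven part of the state for $j\ge s$ is made equal to $a\lambda^j\omega$ in the first run and to $a\lambda^{j-1}\omega$ in the second. Measurement noise on $[s,N]$ is chosen such that
$$y_j=a\lambda^j\quad(s\le j\le N),\qquad y'_s=0,\qquad y'_j=a\lambda^{j-1}\quad(s<j\le N).$$
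Both disturbances have norm at most $c|a|\rho^s$. Take $\tau_J=0$ in the first run and $\tau_j=N-1$ for $s<j\le N$ in the second. All other delays equal $N$.

Before time $J$, the observations are those of the reference run. Hence $\chi_0,\dots,\chi_J$ are unchanged, and the first run has $y_J=a\lambda^J+\chi_J=0$. Both runs therefore deliver the two values $0$ and $a\lambda^s$ at time $J$, followed by $a\lambda^j$ at time $N+j$ for $s<j<N$.

Their states at time $2N$ differ by at least $c|a|\rho^{2N}$. By (14),
$$\gamma\ge c\rho^{2N-s}=c\rho^{3N-J}.$$
Multiplication by (16) gives $\gamma\ge c\rho^{3N/2}$.

### D. Protocol $\mathcal P_3^c$

Runs 1 and 2 use the same delays and differ in the selected packets.

| Arrival time | Arriving packets | Selected in run 1 | Selected in run 2 |
|---|---|---|---|
| $N$ | $0,\dots,N$ | $0$ | $0$ |
| $2N+1$ | $N+1,\dots,2N-1$ | $N+1$ | $N+2$ |
| $3N$ | $2N,\dots,3N$ | $2N$ | $2N+1$ |

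All later packets have delay $N$. For $N\ge3$, this pattern is admissible. Up to time $2N$, the observations are those of an undisturbed run, so $\chi$ can be cancelled up to time $2N+1$. By (15), the selected values agree up to time $4N$, and so do the arrival counts. Thus $\gamma\ge c\rho^{4N}$. ∎
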